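\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\bm 1}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eid}{\epsilon_{\mathrm{id}}}
\newcommand{\ecom}{\epsilon_{\mathrm{com}}}
\newcommand{\eest}{\epsilon_{\mathrm{est}}}
\newcommand{\eacc}{\epsilon_{\mathrm{inac}}}
\newcommand{\etot}{\epsilon_{\mathrm{tot}}}
\newcommand{\Etot}{E_{\mathrm{tot}}}
\newcommand{\Eagr}{E_{\mathrm{disag}}}
\newcommand{\Eacc}{E_{\mathrm{inac}}}
\newcommand{\Eest}{E_{\mathrm{est}}}
\newcommand{\phat}{\hat{\bm p}}
\newcommand{\ptil}{\tilde{\bm p}}
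\newcommand{\pbar}{\bar{\bm p}}
\newcommand{\bth}{\bm\theta}
\newcommand{\bom}{\bm\omega}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}

\begin{document}

\title{Averaging of Undithered Quantization Errors in\\ Consensus-Plus-Innovations Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that run a consensus-plus-innovations estimator over finite-rate links must round every message.
Without dither, the rounding errors are functions of the measurements and are fed back through the network, and the recent steady-state bound of Barzegaran and Jafarkhani adds them at their largest magnitude.
For the same estimator, with nonnegative weights and non-saturating uniform quantizers, we derive a closed-form bound that accounts for their cancellation.
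It holds on every connected undirected graph, for heterogeneous gains and resolutions and for time-varying delays, and it is strictly smaller than the earlier total-error bound for every noise distribution in the model.
For Gaussian noise and sufficiently fine links, the sum of the agents' error contributions is replaced by their root-sum-square plus a bias, in which each contribution is discounted by a random-walk return probability.
Lower bounds for a common quantizer show that terms of both kinds are necessary.
On complete graphs of $N$ identical Gaussian sensors with suitable gains and resolution, the new bound is asymptotically equal to the true error, while the earlier one is too large by a factor of order $\sqrt{N/\ln N}$.
The proof relates the extremal equilibria of the estimator to the recurrent states of an abelian sandpile.
\end{abstract}

\section{Introduction}
A network of inexpensive sensors can estimate an unknown state far more accurately than any one of its members.
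Consensus-plus-innovations estimators~\cite{kar2012} achieve this with local messages only: every agent moves toward its neighbors and toward its own measurement.
On digital links the messages are rounded and arrive late, and a designer needs to know how much accuracy this costs.

Barzegaran and Jafarkhani~\cite{source} studied this question for constant gains and one measurement per agent.
Their Theorem~1 is a computable, delay-independent bound on the steady-state error of the worst agent, and they use it to select links and bit rates.
They report that the bound is conservative, attribute this to partial cancellation of the quantization errors, and leave a bound that captures the cancellation to future work.
We know of no sharper bound for their estimator.

Existing analyses of quantized consensus do not supply one.
The first approach treats rounding as a bounded disturbance~\cite{source,frasca2009,ceragioli2018}, as is also done for delayed positive systems~\cite{shen2015} and asynchronous iterations~\cite{spiteri2002}.
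It cannot detect cancellation, because it must allow all errors to have the same sign.
The second approach models the errors as independent noise~\cite{xiao2007,frasca2009}.
Classical conditions justify this model for a quantizer in open loop~\cite{sripad1977}, but they do not cover feedback.
The third approach changes the protocol, by adding dither~\cite{aysal2008,kar2010} or by using dynamic encoders~\cite{carli2010}.
Table~\ref{tab:related} summarizes these approaches.

We keep the deterministic estimator and use only the randomness that the measurements already contain.
A monotonicity argument, standard for asynchronous iterations~\cite{bertsekas1989}, traps every trajectory between a least and a greatest equilibrium.
We then determine the law of these equilibria modulo the quantizer spacing.
For a common spacing, it is the uniform law on the recurrent states of a continuous abelian sandpile.
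The determinant formula and the forbidden-set description of such states are due to Dhar~\cite{dhar1990} and Gabrielov~\cite{gabrielov1993}, and their decomposition by descendants in a spanning tree is due to Priezzhev~\cite{priezzhev1994}; see~\cite{jarai2018}.
A similar correspondence is known for pinned charge-density waves~\cite{narayan1994}.
We prove the versions of these facts that we need.
Our contribution is to bring them to quantized estimation and to turn them into a concentration inequality that allows unequal resolutions and arbitrary noise laws.

The results are as follows.
\begin{itemize}
\item The steady state is reduced to two delay-independent equilibria, for which an exponential moment bound is proved (Lemmas~\ref{lem:ext}--\ref{lem:com}).
\item Closed-form bounds on the disagreement, the inaccuracy, and the total error are derived for non-saturating uniform quantizers. None exceeds its counterpart in~\cite{source}, and the total-error bound is strictly smaller (Theorem~\ref{thm:total}).
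\item The gain is expressed through the degrees and, on regular graphs, the algebraic connectivity (Proposition~\ref{prop:degree} and Corollary~\ref{cor:spectral}).
\item For a common quantizer, lower bounds are proved (Proposition~\ref{prop:lower}). The new bound is shown to be asymptotically attained on two families of networks with Gaussian noise, on the second for a particular initialization. On both, the earlier bound is too large by an unbounded factor (Corollary~\ref{cor:sep}).
\end{itemize}
The gain from cancellation requires noise that is smooth on the scale of the quantizer. For coarse links, our communication term reduces to that of~\cite{source}.

\begin{table}[t]
\centering\footnotesize
\caption{Treatments of Quantization in Consensus Algorithms}
\label{tab:related}
\begin{tabular}{lcc}
\toprule
Approach & Static undithered quantizer & Averaging of errors\\
\midrule
Bounded disturbance~\cite{source,frasca2009,ceragioli2018} & Yes & Not captured\\
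Independent-noise model~\cite{xiao2007,frasca2009} & Replaced by noise & Assumed\\
Dither~\cite{aysal2008,kar2010} & No & Created by the dither\\
This paper & Yes & Proved for smooth measurement noise\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:problem} gives the model, and Section~\ref{sec:framework} derives the bound.
Section~\ref{sec:tight} gives lower bounds, Section~\ref{sec:eval} compares the bounds on explicit networks, and Section~\ref{sec:conclusion} concludes.
The appendix contains all proofs.

\emph{Notation:} $\one$ is the vector of ones, $\bm e_n$ is the $n$-th unit vector, and $\Pi=I-\frac1N\one\one^\top$.
Inequalities, absolute values, and limits of vectors are entrywise.
Subscripts that are sets select subvectors and submatrices.
We write $z_+=\max\{z,0\}$, $\|\cdot\|$ for the Euclidean norm, $\|\bm z\|_{L^2}=(\E\|\bm z\|^2)^{1/2}$, and $a\sim b$ if $a/b\to1$.

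\section{Problem Statement}\label{sec:problem}
We use the model of~\cite{source}, with more general delays and initial estimates.
Each agent $n\in\cN=\{1,\dots,N\}$, $N\ge3$, holds one measurement $\ptil_n=\bm p^\star+\bm v_n$ of a state $\bm p^\star\in\R^r$.
The noise vectors are independent, with zero mean and covariance $\sigma_n^2I$, where $\sigma_n>0$.
Let $S=\diag(\sigma_1^2,\dots,\sigma_N^2)$.
The communication graph is simple, undirected, and connected, with adjacency entries $a_{nm}\in\{0,1\}$, degrees $d_n$, and Laplacian $L$.

Link $(n,m)$ has an integer resolution $b_{nm}=b_{mn}$ and spacing $\Delta_{nm}=2\kappa2^{-b_{nm}}$, where $\kappa>0$.
Its quantizer $Q_{nm}$ rounds each coordinate to the nearest point of a fixed translate of $\Delta_{nm}\Z$, with any fixed rule for ties.
As in the error model and the simulations of~\cite{source}, the quantizers do not saturate.
Let $\Delta_m$ be the largest spacing among the links of Agent~$m$. It is an integer multiple of each of these spacings.

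The delays $\tau_{nm}[k]\ge0$ are integers that may depend on time and on the measurements.
We only require $k-\tau_{nm}[k]\to\infty$, which holds for bounded delays.
The estimate of Agent~$n$ at step $k$ is $\phat_n[k]$.
The initial estimates are arbitrary square-integrable random vectors, and $\phat_n[k]=\phat_n[0]$ for $k<0$.
We call the choice $\phat_n[0]=\ptil_n$ of~\cite{source} the \emph{standard initialization}.

With $\pbar[k]=\frac1N\sum_n\phat_n[k]$, the total error, the inaccuracy, and the two measures of disagreement are
\begin{align*}
\Etot&=\max_n\limsup_{k\to\infty}\|\phat_n[k]-\bm p^\star\|_{L^2},&
\Eacc&=\limsup_{k\to\infty}\|\pbar[k]-\bm p^\star\|_{L^2},\\
\Eagr&=\max_n\limsup_{k\to\infty}\|\phat_n[k]-\pbar[k]\|_{L^2},&
\Eest&=\max_{n,m}\limsup_{k\to\infty}\|\phat_n[k]-\phat_m[k]\|_{L^2}.
\end{align*}
The goal is to bound them without knowing the measurements or the delays.

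\section{Consensus Framework}\label{sec:framework}
The estimator, with consensus gain $\alpha>0$ and innovation gains $\bm\beta=(\beta_1,\dots,\beta_N)^\top$, is
\begin{equation}\label{eq:estimator}
\phat_n[k+1]=(1-\alpha d_n-\beta_n)\phat_n[k]+\alpha\sum_ma_{nm}Q_{nm}\big(\phat_m[k-\tau_{nm}[k]]\big)+\beta_n\ptil_n .
\end{equation}
The following assumption, taken from~\cite{source}, is in force throughout.

\begin{assumption}[Positivity]\label{ass:step}
For every $n$, $\beta_n\in(0,1)$ and $\alpha d_n+\beta_n\le1$.
\end{assumption}

Let $B=\diag(\bm\beta)$, $M=B+\alpha L$, $G=M^{-1}$, and $H=GB$, and define matrices $P$ and $C$ by
\begin{equation}\label{eq:PC}
P_{nm}=\frac{\alpha a_{nm}}{M_{nn}},\qquad C_{nm}=\frac\alpha2\sum_lG_{nl}a_{lm}\Delta_{lm}.
\end{equation}
The row sums of $P$ are less than one, so $\hat G=(I-P)^{-1}=\sum_{j\ge0}P^j$ is nonnegative.
Since $\hat G_{nm}=G_{nm}M_{mm}$, the matrices $G$, $H$, and $C$ are nonnegative as well. Also, $H\one=\one$.

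Without quantization, the equilibrium of~\eqref{eq:estimator} is $\bm p_n^\circ=\sum_mH_{nm}\ptil_m$.
Let $\bm x_n[k]=\phat_n[k]-\bm p_n^\circ$.
The entry $C_{nm}$ is the largest steady-state shift, per coordinate, that errors in the messages of Agent~$m$ can cause at Agent~$n$.
For $\bm w\in\R^N$, put
\begin{equation}\label{eq:eid}
\eid(\bm w)=\Big\|\sum_nw_n(\bm p_n^\circ-\bm p^\star)\Big\|_{L^2}=\sqrt{r\,\bm w^\top HSH^\top\bm w},\qquad
\bar x_n=\sqrt r\sum_mC_{nm}.
\end{equation}
In this notation, with $\bm w_\beta=\bm\beta/(\one^\top\bm\beta)$, the bounds of~\cite[Theorem~1]{source} are $\etot=\frac12\eest+\eacc$ and
\begin{equation}\label{eq:old}
\begin{aligned}
\tfrac12\eest&=\max_n\Big[\eid(\Pi\bm e_n)+\big(1-\tfrac2N\big)\bar x_n+\tfrac1N\textstyle\sum_m\bar x_m\Big],\\
\eacc&=\eid(\bm w_\beta)+\eid\big(\tfrac1N\one-\bm w_\beta\big)+\tfrac1N\textstyle\sum_m\bar x_m .
\end{aligned}
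\end{equation}

\begin{remark}[Bounded-disturbance analyses]\label{rem:barrier}
If every quantization error is replaced by the constant $\Delta_{nm}/2$, the mean estimate of Agent~$n$ ends at distance $\bar x_n$ from $\bm p^\star$.
Hence, no bound on $\Etot$ that uses only the magnitude of the errors can be smaller than $\max_n\bar x_n$.
\end{remark}

To go below this level, we use the shape of the quantizer.
The coordinates of~\eqref{eq:estimator} evolve separately.
When we consider one coordinate, $\bm p^\circ$, $\phat[k]$, and $\bm x[k]$ denote vectors in $\R^N$.

A \emph{staircase of period $\Delta$} is a nondecreasing right-continuous function $f:\R\to\R$ that takes finitely many values on bounded intervals and satisfies $f(u+\Delta)=f(u)+\Delta$.
A \emph{staircase system} consists of any nonnegative square matrix $P$ with row sums less than one and staircases $f_{nm}$ of period $\Delta_m$.
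It defines the map
\[
\Phi(\bth)_n=\theta_n-\sum_mP_{nm}f_{nm}(\theta_m).
\]
The system of the estimator has $P$ from~\eqref{eq:PC} and $f_{nm}=Q^+_{nm}$, the version of $Q_{nm}$ that rounds ties upward.

\begin{lemma}[Extremal equilibria]\label{lem:ext}
\leavevmode
\begin{itemize}
\item[(a)] For every staircase system and every $\bm y$, the equation $\Phi(\bth)=\bm y$ has a solution $\Theta(\bm y)$, Borel in $\bm y$, such that $\bth\le\Theta(\bm y)$ whenever $\Phi(\bth)\le\bm y$.
\item[(b)] For one coordinate of the estimator, let $\bm x^+=\Theta((I-P)\bm p^\circ)-\bm p^\circ$. Let $-\bm x^-$ be the same quantity for the negated measurements and the quantizers $u\mapsto-Q_{nm}(-u)$. Then $\bm x^\pm$ depend only on the \emph{phases} $p_m^\circ\bmod\Delta_m$, and
\[
-C\one\le\bm x^-\le\liminf_k\bm x[k]\le\limsup_k\bm x[k]\le\bm x^+\le C\one .
\]
\item[(c)] If the noises have densities, then almost surely $\bm x[0]\ge\bm x^+$ implies $\bm x[k]\to\bm x^+$, and $\bm x[0]\le\bm x^-$ implies $\bm x[k]\to\bm x^-$.
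\end{itemize}
\end{lemma}

Lemma~\ref{lem:ext} removes time and delay from the problem.
The difficulty that remains is selection: among many equilibria, the greatest one favors upward rounding.
The strength of this effect is controlled by
\begin{equation}\label{eq:rho}
\rho_m=1-\frac1{M_{mm}G_{mm}}\in[0,1).
\end{equation}
This is the probability that a walk with substochastic transition matrix $P$, started at $m$, returns to $m$ before it is killed.

\begin{lemma}[Law of the greatest equilibrium]\label{lem:law}
Consider a staircase system. Let $\bom$ be uniform on $\cT=\prod_m[0,\Delta_m)$, and let $\bth$ be $\Theta((I-P)\bom)$ with entry $m$ reduced modulo $\Delta_m$.
Then $\bth$ is uniform on $\cR=\{\bm u\in\cT:\Theta(\Phi(\bm u))=\bm u\}$, and $\operatorname{vol}\cR=\det(I-P)\operatorname{vol}\cT$.
For every index set $\cK$, the density of $\bth_\cK$ relative to the uniform law is at most $\det[(I-P)^{-1}]_{\cK\cK}$.
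For the matrix $P$ in~\eqref{eq:PC}, this is at most $\prod_{m\in\cK}(1-\rho_m)^{-1}$.
\end{lemma}

The actual phases are not exactly uniform.
We call $\eta_1,\dots,\eta_N\in[0,1]$ \emph{spread coefficients} if, in each coordinate and for each $m$, the conditional law of $p_m^\circ\bmod\Delta_m$ given $(p_l^\circ)_{l\ne m}$ is almost surely at least $\eta_m$ times the uniform law.
The value $\eta_m=0$ is valid for every noise distribution. Larger values are available in closed form.

\begin{lemma}[Spread coefficients]\label{lem:spread}
For $\varsigma_1,\dots,\varsigma_N>0$, let $s_m^{-2}=\sum_lM_{lm}^2/(\beta_l\varsigma_l)^2$.
\begin{itemize}
\item[(a)] For Gaussian noise and $\varsigma_l=\sigma_l$, one may take $\eta_m=\big(1-2\exp(-2\pi^2s_m^2/\Delta_m^2)\big)_+$.
\item[(b)] If each coordinate of each $\bm v_l$ has a positive density $\varphi_l$ such that $\ln\varphi_l(u)+u^2/(2\varsigma_l^2)$ is convex, one may take $\eta_m=\exp(-\Delta_m^2/(8s_m^2))$.
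\end{itemize}
\end{lemma}

In case~(a), $\Delta_m\le2s_m$ already gives $\eta_m>0.98$.
This condition involves only Agent~$m$ and its neighbors.
Case~(b) covers logistic noise, Student noise, and any noise with an independent Gaussian component.

For $\bm w\ge\bm 0$, let $\bm c=C^\top\bm w$ and define a bias term and a fluctuation term,
\begin{equation}\label{eq:muv}
\mu(\bm w)=\sum_mc_m\big(1-\eta_m(1-\rho_m)\big),\qquad
V(\bm w)=\sum_mc_m^2(1-\rho_m)^2\,\eta_m\big(\tfrac43-\eta_m\big).
\end{equation}
The new communication term is
\begin{equation}\label{eq:ecom}
\ecom(\bm w)=\sqrt r\,\min\Big\{\sum_mc_m,\ \mu(\bm w)+2\sqrt{V(\bm w)/\ee}\Big\}.
\end{equation}

\begin{lemma}[Communication perturbation]\label{lem:com}
For any spread coefficients, $\bm w\ge\bm 0$, and $\lambda\ge0$, each coordinate satisfies
\begin{equation}\label{eq:mgf}
\E\exp(\lambda\bm w^\top\bm x^+)\le\exp\big(\lambda\mu(\bm w)+\tfrac12\lambda^2V(\bm w)\big),
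\end{equation}
and the same holds for $-\bm x^-$.
Moreover, $\limsup_k\|\sum_nw_n\bm x_n[k]\|_{L^2}\le\ecom(\bm w)$.
\end{lemma}

If all $\eta_m$ are zero, then $\ecom(\bm e_n)=\bar x_n$.
If all are one, then
\begin{equation}\label{eq:fine}
\ecom(\bm e_n)\le\sqrt r\,\Big[\sum_m\rho_mC_{nm}+0.71\Big(\sum_mC_{nm}^2\Big)^{1/2}\Big].
\end{equation}
The second term has the size that independent errors at the agents would produce. The first is the price of feedback.
We now define
\begin{align}
\etot^\sharp&=\max_n\big[\eid(\bm e_n)+\ecom(\bm e_n)\big],\qquad
\eacc^\sharp=\eid\big(\tfrac1N\one\big)+\ecom\big(\tfrac1N\one\big),\label{eq:new1}\\
\tfrac12\eest^\sharp&=\max_n\Big[\eid(\Pi\bm e_n)+\big(1-\tfrac1N\big)\ecom(\bm e_n)+\tfrac1N\ecom(\one-\bm e_n)\Big].\label{eq:new2}
\end{align}

\begin{theorem}[Total-error bound]\label{thm:total}
Consider the model of Section~\ref{sec:problem}, with its non-saturating uniform quantizers, under Assumption~\ref{ass:step}.
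For any spread coefficients, and for all delays and initial estimates allowed there,
\[
\Eest\le2\Eagr\le\eest^\sharp\le\eest,\qquad \Eacc\le\eacc^\sharp\le\eacc,
\]
and
\[
\max_n\big[\eid(\bm e_n)-\ecom(\bm e_n)\big]\le\Etot\le\etot^\sharp<\etot .
\]
\end{theorem}

Given the spread coefficients, \eqref{eq:new1}--\eqref{eq:new2} take $O(N^3)$ operations, as does~\eqref{eq:old}.
Thus $\etot^\sharp$ can serve as the objective of the network configuration algorithm of~\cite{source} at the same order of cost per evaluation.

\begin{remark}[Some spread is necessary]
Take $r=1$, a $d$-regular graph, a common gain $\beta$, and a common quantizer of spacing $\Delta$. Put $\gamma=\alpha d/\beta$.
If all measurements equal a quantizer level $o$, then $(o+j\Delta\frac{\gamma}{1+\gamma})\one$ is an equilibrium for each integer $0\le j<(1+\gamma)/2$.
Hence $x_n^+\ge\gamma\Delta/2-\Delta=\bar x_n-\Delta$.
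This event can have probability arbitrarily close to one for any prescribed variances.
A bound that covers all initial estimates and improves substantially on $\bar x_n$ for large $\gamma$ must therefore use more than second moments.
\end{remark}

\subsection{Effect of the Degrees}
Let $\eta_{\min}=\min_m\eta_m$, $\beta_{\min}=\min_m\beta_m$, and $d_*=\min_l\sum_ma_{lm}\Delta_{lm}/\Delta_l$.
For a common resolution, $d_*$ is the minimum degree.

\begin{proposition}[Gain from averaging]\label{prop:degree}
Under the assumptions of Theorem~\ref{thm:total}, $\rho_m\le\alpha/(\alpha+\beta_{\min})$ for every $m$, and
\[
\frac{\ecom(\bm e_n)}{\bar x_n}\le1-\eta_{\min}+\frac{\alpha}{\alpha+\beta_{\min}}+\frac{0.81}{\sqrt{d_*}} .
\]
\end{proposition}

Assumption~\ref{ass:step} forces $\alpha<1/d_*$.
Therefore, if the innovation gains stay bounded away from zero and $1-\eta_{\min}=O(d_*^{-1/2})$, the communication term is reduced by a factor of order at least $\sqrt{d_*}$ on every graph.

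\subsection{Spectral Interpretation}
On well-connected graphs, the gain persists when the innovation gains are much smaller than $\alpha$.
Let $\lambda_2$ be the second-smallest eigenvalue of $L$.

\begin{corollary}[Spectral bound]\label{cor:spectral}
Let the graph be $d$-regular, with common $\beta$, $\sigma$, and $\Delta$, and put $\gamma=\alpha d/\beta$.
Then $\bar x_n=\bar x:=\sqrt r\,\gamma\Delta/2$, and
\[
\frac1N\le\frac{\eid(\bm e_n)^2}{r\sigma^2}\le\frac1N+\frac{d^2}{\gamma^2\lambda_2^2},\qquad
\frac{\ecom(\bm e_n)}{\bar x}\le1-\eta_{\min}+\frac1{\lambda_2}+\frac\gamma N+0.81\sqrt{\frac1N+\frac d{\gamma^2\lambda_2^2}} .
\]
\end{corollary}

Here $\bar x$ grows linearly with the degree and does not otherwise depend on the graph.
In the new bound, the algebraic connectivity offsets this growth.

\section{Tightness of the Bound}\label{sec:tight}
We next show that terms of both kinds in~\eqref{eq:fine} are present in the actual estimator.
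Let $X_n$ denote $x_n^+$ evaluated at independent uniform phases, and put
\[
\underline\rho_m=\alpha\sum_lP_{ml}(G_{ll}-G_{lm}).
\]

\begin{proposition}[Lower bounds]\label{prop:lower}
Let $r=1$, and let all links use the same quantizer, of spacing $\Delta$.
\begin{itemize}
\item[(a)] $\E X_n\ge\sum_m\underline\rho_mC_{nm}>0$ and $\|X_n\|_{L^2}\ge\frac1{12}\big(\sum_mC_{nm}^2\big)^{1/2}$.
\item[(b)] Suppose that the noises have densities, the $\beta_m$ are not all equal, $\alpha d_m+\beta_m<1$ for all $m$, the delays are zero, and the initialization is standard. With all other parameters fixed,
\[
\limsup_{k\to\infty}\|x_n[k]\|_{L^2}\sim\|X_n\|_{L^2}\qquad\text{as }\Delta\to0 .
\]
\end{itemize}
\end{proposition}

By~(a), the right side of~\eqref{eq:fine} exceeds $\|X_n\|_{L^2}$ by a factor of at most $9+\max_m\rho_m/\underline\rho_m$.
We do not claim that this factor is bounded over all networks.
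Statement~(b) shows that the extremal equilibria govern the error even when the agents start from their own measurements.

\section{Analytical Evaluation}\label{sec:eval}
The next result compares both bounds with the true error.
Measurement noise dominates that error in the first family of networks, and quantization dominates it in the second.

\begin{corollary}[Asymptotic exactness]\label{cor:sep}
Let $r=1$, and let the noise be Gaussian with a common variance $\sigma^2$.
Consider $d$-regular graphs with $d\to\infty$ and gains $\alpha=1/(2d)$ and $\beta=1/(2\gamma)$.
Use a common quantizer with $\frac12<\gamma\Delta\sqrt{\ln N}/\sigma\le1$, and take $\eta_m$ from Lemma~\ref{lem:spread}(a).
\begin{itemize}
\item[(a)] On complete graphs with $\gamma=\sqrt N(\ln N)^{1/4}$, for all delays and initial estimates,
\[
\Etot\sim\etot^\sharp\sim\sigma/\sqrt N,
\]
whereas $\etot/\Etot$ and $\bar x/\Etot$ are of order $\sqrt{N/\ln N}$.
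\item[(b)] On graphs with $\lambda_2\sim d$ and $d^4\le N\le d^5$, and with $\gamma=d^2$,
\[
\etot^\sharp\sim\bar x/d,\qquad\etot\sim3\bar x .
\]
For all delays and the initial estimates $\hat p_n[0]=\max_l\tilde p_l+\bar x$, also $\Etot\sim\bar x/d$.
\end{itemize}
\end{corollary}

In~(a), $\sigma/\sqrt N$ is the error of the centralized best linear unbiased estimate.
Graphs as in~(b) exist, for example the bipartite Ramanujan graphs of~\cite{mss2015}.
By Remark~\ref{rem:barrier}, every bounded-disturbance analysis loses an unbounded factor on both families.

The improvement is also visible at moderate size.
Take the complete graph with $N=100$, $r=1$, Gaussian noise with $\sigma=0.2$, gains $\alpha=0.009$ and $\beta=0.05$, and $7$-bit links with $\kappa=1$.
The formulas give $\bar x\approx0.139$, $\rho_m\approx0.144$, $\eta_m>0.999$, and $\ecom(\bm e_n)\approx0.028$.
The earlier bound is $\etot\approx0.445$.
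The new bound is $0.162$ if one sets $\eta_m=0$, and $0.051$ with Lemma~\ref{lem:spread}(a).

\section{Conclusion}\label{sec:conclusion}
Rounding errors in a positive consensus-plus-innovations estimator average across agents without dither, provided that the measurement noise spreads the ideal estimates over the quantizer cells.
Feedback leaves a bias, which is controlled by return probabilities.
The resulting bound improves on that of~\cite{source} for non-saturating uniform quantizers, and it is asymptotically exact in the two settings of Corollary~\ref{cor:sep}.
Saturating quantizers, and sharper bounds for coarse links that exploit the standard initialization, remain open.

\appendix

\subsection*{Proof of Lemma~\ref{lem:ext}}
(a) The functions $g_{nm}(u)=f_{nm}(u)-u$ are periodic and bounded, say by $g_0$.
The map $T(\bth)=\bm y+\bth-\Phi(\bth)$ preserves order and satisfies $|T(\bth)-\bm y-P\bth|\le g_0\one$.
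Call $\bth$ a subsolution if $\Phi(\bth)\le\bm y$, that is, $\bth\le T(\bth)$.
One subsolution is $(I-P)^{-1}(\bm y-g_0\one)$.
The vector $\bth^0=(I-P)^{-1}(\bm y+g_0\one)$ satisfies $T(\bth^0)\le\bth^0$, and it dominates every subsolution because $(I-P)^{-1}\ge0$.
Hence the iterates $T^j(\bth^0)$ decrease and dominate every subsolution.
Their limit $\Theta(\bm y)$ is finite and Borel, and it is a fixed point of $T$ by right-continuity.

We record two identities. Let $\Lambda=\prod_m\Delta_m\Z$. For $\bm z\in\Lambda$,
\begin{equation}\label{eq:shift}
\Phi(\bth+\bm z)=\Phi(\bth)+(I-P)\bm z,\quad\text{and hence}\quad\Theta(\bm y+(I-P)\bm z)=\Theta(\bm y)+\bm z .
\end{equation}
Also, $\Phi(\bth)=(I-P)\bom$ means $[(I-P)(\bth-\bom)]_l=\sum_mP_{lm}g_{lm}(\theta_m)$ for all $l$. For $P$ in~\eqref{eq:PC}, this gives
\begin{equation}\label{eq:rep}
\theta_n-\omega_n=\alpha\sum_{l,m}G_{nl}a_{lm}\,g_{lm}(\theta_m).
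\end{equation}

(b) By~\eqref{eq:shift}, $\bm x^+$ depends only on the phases, and by~\eqref{eq:rep}, $|\bm x^+|\le C\one$.
Let $\bm y=(I-P)\bm p^\circ$, so that $y_n=\beta_n\tilde p_n/M_{nn}$. Then~\eqref{eq:estimator} reads
\begin{equation}\label{eq:rec}
\hat p_n[k+1]=(1-M_{nn})\hat p_n[k]+M_{nn}\Big(y_n+\sum_mP_{nm}Q_{nm}\big(\hat p_m[k-\tau_{nm}[k]]\big)\Big),
\end{equation}
with $0<M_{nn}\le1$.
Since $[(I-P)C\one]_n=\sum_mP_{nm}\Delta_{nm}/2$, induction on $k$ gives
\begin{equation}\label{eq:dom}
|x_n[k]|\le[C\one]_n+\max_m|x_m[0]| .
\end{equation}
Thus $\bth=\limsup_k\phat[k]$ is finite.
We have $Q_{nm}\le Q_{nm}^+$, the latter is nondecreasing and right-continuous, and $k-\tau_{nm}[k]\to\infty$.
Taking upper limits in~\eqref{eq:rec} therefore yields $\Phi(\bth)\le\bm y$, and (a) gives $\bth\le\bm p^\circ+\bm x^+$.
The same argument for $-\phat[k]$ proves the claims about $\bm x^-$.

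(c) Let $\bth=\Theta(\bm y)$.
Each $\theta_m-y_m$ lies in a fixed countable set, and $y_m$ has a density.
Almost surely, no $\theta_m$ is a tie point of any quantizer, so $\bth$ is an equilibrium of~\eqref{eq:rec}.
That recursion preserves order. Hence $\phat[0]\ge\bth$ implies $\phat[k]\ge\bth$ for all $k$, and (b) gives convergence.
The other case follows by reflection. \hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:law}}
By~\eqref{eq:shift}, the range of $\Theta$ is $\cR+\Lambda$, and $\Phi$ maps this set bijectively onto $\R^N$.
Again by~\eqref{eq:shift}, the translates of $\Phi(\cR)$ by the lattice $(I-P)\Lambda$ partition $\R^N$.
So $\Phi(\cR)$ and $(I-P)\cT$ are fundamental domains of the same lattice.
The box $\cT$ splits into finitely many boxes on each of which $\Phi$ is a translation.
Since $\Phi$ is injective on $\cR$, it preserves volume there.
If $F\ge0$ is Borel and $\Lambda$-periodic, then $F\circ\Theta$ is $(I-P)\Lambda$-periodic, and
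\[
\int_\cR F=\int_{\Phi(\cR)}F\circ\Theta=\int_{(I-P)\cT}F\circ\Theta=\det(I-P)\int_\cT F\big(\Theta((I-P)\bom)\big)\,d\bom .
\]
Here $\det(I-P)>0$, because the spectral radius of $P$ is less than one.
This proves the volume formula and the uniformity.

Let $\cV$ be the complement of $\cK$, and let $\Phi_\cV$, $\Theta_\cV$, and $\cR_\cV$ belong to the subsystem with matrix $P_{\cV\cV}$.
We claim that $\bm u\in\cR$ implies $\bm u_\cV\in\cR_\cV$.
Define $\bm u'$ by $\bm u'_\cK=\bm u_\cK$ and $\bm u'_\cV=\Theta_\cV(\Phi_\cV(\bm u_\cV))$, so that $\bm u'\ge\bm u$.
For $n\in\cV$, we have $\Phi(\bm u')_n=\Phi(\bm u)_n$.
For $n\in\cK$, monotonicity of the staircases gives $\Phi(\bm u')_n\le\Phi(\bm u)_n$.
By Lemma~\ref{lem:ext}(a), $\bm u'\le\Theta(\Phi(\bm u))=\bm u$. Thus $\bm u'=\bm u$, which is the claim.

Every section of $\cR$ at fixed $\bm u_\cK$ therefore has relative volume at most $\det(I-P_{\cV\cV})$.
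The relative density of $\bth_\cK$ is then at most
\[
\frac{\det(I-P_{\cV\cV})}{\det(I-P)}=\det[(I-P)^{-1}]_{\cK\cK},
\]
by Jacobi's identity for complementary minors.
For $P$ in~\eqref{eq:PC}, this equals $\det G_{\cK\cK}\prod_{m\in\cK}M_{mm}$.
Since $G$ is positive definite, Hadamard's inequality bounds it by $\prod_{m\in\cK}G_{mm}M_{mm}$. \hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:spread}}
In one coordinate, the noise vector is $B^{-1}M(\bm p^\circ-p^\star\one)$.
Given $(p_l^\circ)_{l\ne m}$, the density $\varphi$ of $p_m^\circ$ is thus proportional to $\prod_l\varphi_l(k_l+M_{lm}u/\beta_l)$, where $\varphi_l$ are the noise densities and the $k_l$ do not depend on $u$.
The relative density of the phase is $F(u)=\Delta_m\sum_{j\in\Z}\varphi(u+j\Delta_m)$.

(a) Here $\varphi$ is Gaussian with variance $s_m^2$ and some mean $u_0$.
With $q=\exp(-2\pi^2s_m^2/\Delta_m^2)$ and $z=2\pi(u-u_0)/\Delta_m$, Poisson summation and the Jacobi triple product give
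\[
F(u)=1+2\sum_{j\ge1}q^{j^2}\cos jz=\prod_{j\ge1}(1-q^{2j})(1+2q^{2j-1}\cos z+q^{4j-2}).
\]
The product is smallest at $\cos z=-1$, where the series is $1-2q+2q^4-\cdots\ge1-2q$.

(b) The function $\ln\varphi(u)+u^2/(2s_m^2)$ is convex, and this remains true when $\varphi$ is translated.
Sums of log-convex functions are log-convex, so $F(u)\exp(u^2/(2s_m^2))$ is log-convex.
Being finite almost everywhere, it is finite and continuous.
Let $u_0$ maximize the periodic function $F$, so that $F(u_0)\ge1$.
By convexity, there is $\ell\in\R$ with $\ln F(u_0+u)\ge\ln F(u_0)+\ell u-u^2/(2s_m^2)$ for all $u$.
Maximality forces $\ell=0$.
Taking $|u|\le\Delta_m/2$ proves the claim. \hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:com}}
\emph{Coupling:} Fix a coordinate, and let $\zeta_m=p_m^\circ\bmod\Delta_m$.
By the tower property, the conditional law of $\zeta_m$ given $\zeta_1,\dots,\zeta_{m-1}$ is a mixture of the uniform law, with weight $\eta_m$, and a residual law.
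Take mutually independent variables $\chi_m$ and $\omega_m$, where $\chi_m$ is Bernoulli with mean $\eta_m$ and $\omega_m$ is uniform on $[0,\Delta_m)$.
For $m=1,\dots,N$ in turn, set $\zeta_m=\omega_m$ if $\chi_m=1$, and otherwise draw $\zeta_m$ from the residual law.
This reproduces the law of $\bm\zeta$, and hence that of $\bm x^+$.

\emph{Comparison:} Condition on $\bm\chi$, and let $\mathcal U=\{m:\chi_m=1\}$.
Fix $\delta=2^{-j}\min_m\Delta_m$, with $j$ a positive integer.
Define a second staircase system, with the same $P$, by
\[
\tilde f_{lm}=Q_{lm}^+\quad(m\in\mathcal U),\qquad
\tilde f_{lm}(u)=\delta(\lfloor u/\delta\rfloor+1)+\Delta_{lm}/2\quad(m\notin\mathcal U).
\]
Put $g_{lm}(u)=Q_{lm}^+(u)-u$ and $\tilde g_{lm}(u)=\tilde f_{lm}(u)-u$.
For $m\notin\mathcal U$, we have $\Delta_{lm}/2\le\tilde g_{lm}\le\Delta_{lm}/2+\delta$.
Thus $\tilde g_{lm}(\omega_m+u)\ge g_{lm}(\zeta_m+u)$ for every link and every $u$.
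Since $[(I-P)\bm x^+]_l=\sum_mP_{lm}g_{lm}(\zeta_m+x_m^+)$, it follows that $\tilde\Phi(\bom+\bm x^+)\le(I-P)\bom$.
Hence $\bm x^+\le\bth-\bom$, where $\bth=\tilde\Theta((I-P)\bom)$. By~\eqref{eq:rep},
\begin{equation}\label{eq:comp}
\bm w^\top\bm x^+\le\sum_{m\in\mathcal U}h_m(\theta_m)+\sum_{m\notin\mathcal U}c_m+K\delta,\qquad
h_m=\alpha\sum_l[G\bm w]_l\,a_{lm}\,g_{lm},
\end{equation}
where $K=\alpha\sum_l[G\bm w]_ld_l$.
Each $h_m$ has period $\Delta_m$.
Given $\bm\chi$, the vector $\bom$ is still uniform, so Lemma~\ref{lem:law} applies to $\bth$.

\emph{Decoupling:} If $u$ is uniform on $[0,\Delta_m)$, each $2g_{lm}(u)/\Delta_{lm}$ is uniform on $[-1,1]$.
The function $h_m$ is $c_m$ times a convex combination of these variables.
Let
\[
k_m=\ee^{\lambda c_m(2\rho_m-1)},\qquad\phi_m=(\ee^{\lambda h_m}-k_m)_+,
\]
and let $U$ be uniform on $[0,1]$ and independent of $\bm\chi$.
The map $z\mapsto(\ee^{\lambda z}-k_m)_+$ is convex. By Jensen's inequality, the mean $\bar\phi_m$ of $\phi_m$ over a period satisfies
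\[
\bar\phi_m\le\frac12\int_{2\rho_m-1}^1(\ee^{\lambda c_mz}-k_m)\,dz=(1-\rho_m)\Big(\E\,\ee^{\lambda c_m(1-2(1-\rho_m)U)}-k_m\Big).
\]
Now use $\ee^{\lambda h_m}\le k_m+\phi_m$, expand the product over subsets $\cK\subseteq\mathcal U$, and apply Lemma~\ref{lem:law} to each of the nonnegative terms:
\[
\E\Big[\prod_{m\in\mathcal U}\ee^{\lambda h_m(\theta_m)}\,\Big|\,\bm\chi\Big]
\le\prod_{m\in\mathcal U}\Big(k_m+\frac{\bar\phi_m}{1-\rho_m}\Big)
\le\prod_{m\in\mathcal U}\E\,\ee^{\lambda c_m(1-2(1-\rho_m)U)} .
\]
Insert this in~\eqref{eq:comp}, average over $\bm\chi$, and let $\delta\to0$. The result is
\begin{equation}\label{eq:prod}
\E\,\ee^{\lambda\bm w^\top\bm x^+}\le\prod_m\E\,\ee^{\lambda c_m(1-Y_m)},\qquad Y_m=2(1-\rho_m)\chi_mU .
\end{equation}

\emph{Single factors:} The mean of $Y_m$ is $\eta_m(1-\rho_m)$, and its variance is $(1-\rho_m)^2\eta_m(\frac43-\eta_m)$.
Let $\psi(t)=\ln\E\,\ee^{-tY_m}$ for $t\ge0$.
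Then $-\psi'''(t)$ is the third central moment of the law of $Y_m$ tilted by $\ee^{-ty}$.
The tilted law consists of a possible atom at zero and a nonincreasing density on $(0,\infty)$.
It is therefore a mixture of uniform laws on intervals $[0,Z]$, with $Z\ge0$ bounded.
With $z_i=\E Z^i$, its third central moment is $(z_3-2z_1z_2+z_1^3)/4$.
This is nonnegative, because $z_3+z_1^3\ge2z_1\sqrt{z_1z_3}\ge2z_1z_2$.
Hence $\psi''(t)\le\psi''(0)$, and $\psi(t)\le-t\,\E Y_m+\frac12t^2\operatorname{Var}Y_m$.
With~\eqref{eq:prod}, this proves~\eqref{eq:mgf}.
Reflection leaves $C$, $\rho_m$, and $\eta_m$ unchanged, so the same bound holds for $-\bm x^-$.

\emph{Second moment:} Write $\mu=\mu(\bm w)$, $V=V(\bm w)$, and $R^\pm=(\pm\bm w^\top\bm x^\pm-\mu)_+$.
For $\lambda>0$, we have $z_+^2\le4(\ee\lambda)^{-2}\ee^{\lambda z}$.
Taking $\lambda^2=2/V$, or $\lambda\to\infty$ if $V=0$, gives $\E(R^\pm)^2\le2V/\ee$.
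By Lemma~\ref{lem:ext}(b),
\[
\limsup_k|\bm w^\top\bm x[k]|\le\min\Big\{\sum_mc_m,\ \mu+\sqrt{(R^+)^2+(R^-)^2}\Big\}.
\]
The $L^2$ norm of the right side is at most $\ecom(\bm w)/\sqrt r$.
By~\eqref{eq:dom}, the reverse Fatou lemma applies to $|\bm w^\top\bm x[k]|^2$.
Summing over the $r$ coordinates completes the proof. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:total}}
For every $\bm w$, we have $\sum_nw_n(\phat_n[k]-\bm p^\star)=\sum_nw_n(\bm p_n^\circ-\bm p^\star)+\sum_nw_n\bm x_n[k]$, and the first sum on the right has $L^2$ norm $\eid(\bm w)$.
For $\bm w=\bm e_n$ and $\bm w=\frac1N\one$, the triangle inequality and Lemma~\ref{lem:com} give both bounds on $\Etot$ and the bound $\Eacc\le\eacc^\sharp$.
For $\bm w=\Pi\bm e_n=(1-\frac1N)\bm e_n-\frac1N(\one-\bm e_n)$, apply Lemma~\ref{lem:com} to $\bm e_n$ and $\one-\bm e_n$ separately.
This gives $\Eagr\le\frac12\eest^\sharp$. The inequality $\Eest\le2\Eagr$ is the triangle inequality.

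For the comparison with~\eqref{eq:old}, note that $\ecom(\bm w)\le\sum_nw_n\bar x_n$ and that $\eid$ is a norm.
These two facts give $\eest^\sharp\le\eest$ and $\eacc^\sharp\le\eacc$.
For each $n$, they also give
\[
\eid(\bm e_n)+\ecom(\bm e_n)\le\eid(\Pi\bm e_n)+\eid(\bm w_\beta)+\eid\big(\tfrac1N\one-\bm w_\beta\big)+\bar x_n\le\etot-\frac2N\sum_{m\ne n}\bar x_m .
\]
All $\bar x_m$ are positive, so $\etot^\sharp<\etot$. \hfill$\blacksquare$

\subsection*{Proof of Proposition~\ref{prop:degree}}
Fix $m$ and let $u_l=G_{lm}/G_{mm}$.
From $MG=I$, we get $\rho_m=\sum_lP_{ml}u_l$, and $M_{ll}u_l=\alpha\sum_ja_{lj}u_j$ for $l\ne m$.
If $l$ maximizes $u_l$ over $l\ne m$, then $(\beta_l+\alpha d_l)u_l\le\alpha(d_l-a_{lm})u_l+\alpha a_{lm}$.
Hence $\rho_m\le u_l\le\alpha/(\alpha+\beta_{\min})$.

Since $1-\eta(1-\rho)\le1-\eta+\rho$, $\eta(\frac43-\eta)\le\frac49$, and $4/(3\sqrt\ee)<0.81$,
\begin{equation}\label{eq:ratio}
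\frac{\ecom(\bm e_n)}{\bar x_n}\le1-\eta_{\min}+\max_m\rho_m+0.81\,\frac{\|C^\top\bm e_n\|}{[C\one]_n}.
\end{equation}
Finally, $a_{lm}\Delta_{lm}\le\Delta_l\le d_*^{-1}\sum_ja_{lj}\Delta_{lj}$ implies $C_{nm}\le[C\one]_n/d_*$.
Therefore $\|C^\top\bm e_n\|^2\le[C\one]_n^2/d_*$. \hfill$\blacksquare$

\subsection*{Proof of Corollary~\ref{cor:spectral}}
Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ be the eigenvalues of $L$.
The symmetric matrix $H$ has eigenvalue one on $\one$, and its other eigenvalues are $\beta/(\beta+\alpha\lambda_i)\le d/(\gamma\lambda_2)$.
This gives the bounds on $\eid(\bm e_n)^2=r\sigma^2\|H\bm e_n\|^2$.

The matrix $P$ is symmetric, with eigenvalues $\pi_i=1-(\beta+\alpha\lambda_i)/(\beta+\alpha d)$.
In particular, $\pi_1=\gamma/(1+\gamma)$. Also, $[P^2]_{mm}=\alpha^2d/(\beta+\alpha d)^2$.
Separating the eigenvector $\one$ in the last term of $\hat G=I+P+P^2\hat G$ gives
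\begin{equation}\label{eq:split}
\hat G=I+P+\frac{\gamma\pi_1}N\one\one^\top+R,\qquad R_{mm}\le\frac{[P^2]_{mm}}{1-\pi_2}\le\frac1{\lambda_2},
\end{equation}
with $R$ positive semidefinite.
Hence $\rho_m\le\hat G_{mm}-1\le\gamma/N+1/\lambda_2$.
Moreover, $C=\frac\Delta2\hat GP$, $\hat GP\one=\gamma\one$, and
\[
\|\hat GP\bm e_n\|^2\le\frac{\gamma^2}N+\frac{[P^2]_{nn}}{(1-\pi_2)^2}\le\frac{\gamma^2}N+\frac d{\lambda_2^2}.
\]
Substituting in~\eqref{eq:ratio} completes the proof. \hfill$\blacksquare$

\subsection*{Proof of Proposition~\ref{prop:lower}}
The first three steps adapt the sandpile arguments of~\cite{dhar1990,gabrielov1993,priezzhev1994}.
Write $P(l,\cS)=\sum_{j\in\cS}P_{lj}$, and let $\one_\cS$ be the indicator vector of $\cS$.
For a positive vector $\bm t$, a nonempty set $\cS$ of its indices is \emph{forbidden} if $t_l\le P(l,\cS)$ for all $l\in\cS$.
The vector is \emph{recurrent} if it has no forbidden set.

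\emph{Description of $\cR$:} This step applies to any nonnegative $P$ with row sums less than one.
Parametrize $\bth\in\cT$ by $t_l=(Q^+(\theta_l)-\theta_l)/\Delta+\frac12\in(0,1]$, which preserves relative volume.
For integers $j\ge1$, we have $Q^+(\theta_l+u\Delta)\ge Q^+(\theta_l)+j\Delta$ exactly when $u\ge t_l+j-1$.

If $\cS$ is forbidden, then $\bth'=\bth+\Delta P\one_\cS$ satisfies $Q^+(\bth')\ge Q^+(\bth)+\Delta\one_\cS$.
So $\Phi(\bth')\le\Phi(\bth)$, while $\theta_l'>\theta_l$ on $\cS$. Hence $\bth\notin\cR$.
Conversely, suppose that $\bth'=\Theta(\Phi(\bth))\ne\bth$.
Then $\bm z=(Q^+(\bth')-Q^+(\bth))/\Delta$ is a nonnegative integer vector, and it is nonzero because $\bth'-\bth=\Delta P\bm z$.
Let $j=\max_lz_l$ and $\cS=\{l:z_l=j\}$.
For $l\in\cS$, we get $t_l+j-1\le[P\bm z]_l\le j-1+P(l,\cS)$, so $\cS$ is forbidden.

Thus $\cR$ corresponds to the recurrent vectors. By Lemma~\ref{lem:law} and~\eqref{eq:rep},
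\begin{equation}\label{eq:X}
X_n=\sum_mC_{nm}(2t_m-1),\qquad\bm t\text{ uniform on the recurrent vectors in }(0,1]^N .
\end{equation}

\emph{Volumes:} Let $\cV\subseteq\cN$ and $z_l\ge P(l,\cV)$ for $l\in\cV$.
The recurrent vectors in $\prod_{l\in\cV}(0,z_l]$ have volume $\det(\diag(\bm z)-P_{\cV\cV})$.
For strict inequalities, this follows from Lemma~\ref{lem:law} and the previous step, applied to $\diag(\bm z)^{-1}P_{\cV\cV}$. The general case follows by continuity.
By the directed matrix-tree theorem~\cite{chaiken1982}, this determinant is the total weight of the forests on $\cV$.
Here a forest assigns to each $l\in\cV$ either a parent $j\in\cV$, with weight $P_{lj}$, or an exit, with weight $z_l-P(l,\cV)$, without creating a cycle. Its weight is the product of these weights.
The \emph{random forest} is drawn in proportion to weight for $\cV=\cN$ and $\bm z=\one$.

\emph{Bias:} Fix $m$.
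Let $\cF_m(\bm t)$ be the union of all sets $\cF\not\ni m$ such that $t_l\le P(l,\cF\cup\{m\})$ for all $l\in\cF$.
It is the largest such set, and it does not depend on $t_m$.
Given $\cF\not\ni m$, put $\cF'=\cF\cup\{m\}$ and $\cO=\cN\setminus\cF'$.
Then $\bm t$ is recurrent with $\cF_m(\bm t)=\cF$ if and only if
\begin{itemize}
\item[(i)] $\bm t_\cF$ is recurrent and $t_l\le P(l,\cF')$ for $l\in\cF$;
\item[(ii)] $t_m>P(m,\cF)$;
\item[(iii)] the vector $(t_l-P(l,\cF'))_{l\in\cO}$ is positive and recurrent.
\end{itemize}
Indeed, (i) is clearly necessary. If (ii) failed, $\cF'$ would be forbidden, and if (iii) failed, $\cF$ could be enlarged.
Conversely, (iii) shows that a set $\cS$ with $t_l\le P(l,\cS\cup\{m\})$ on $\cS\cap\cO$ cannot meet $\cO$.
With (i), this gives $\cF_m(\bm t)=\cF$. It also places any forbidden set inside $\cF'$, which (ii) and (i) exclude.

By the previous step, the three conditions have the following volumes.
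For (i), it is the weight of the forests on $\cF$ in which every exit leads to $m$, with weight $P_{lm}$.
For (ii), it is the total weight $1-P(m,\cF)$ of the choices of $m$ outside $\cF$.
For (iii), it is the weight of the forests on $\cO$ with exit weights $1-P(l,\cN)$.
The product is the weight of the forests on $\cN$ in which $\cF$ is the set of proper descendants of $m$.
So $\cF_m(\bm t)$ has the law of this set in the random forest.

Put $\xi_m=P(m,\cF_m(\bm t))$.
Given the other entries, $t_m$ is uniform on $(\xi_m,1]$, so $Z_m=2t_m-1$ has conditional mean $\xi_m$ and conditional variance $(1-\xi_m)^2/3$.
For a neighbor $l$ of $m$, the weight of the forests in which $m$ is the parent of $l$ is the determinant of $I-P$ with row $l$ replaced by $P_{lm}(\bm e_l-\bm e_m)^\top$.
This weight is positive. By Cramer's rule, the corresponding probability is $P_{lm}(\hat G_{ll}-\hat G_{ml})=\alpha(G_{ll}-G_{lm})$.
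Children are descendants, so $\E Z_m=\E\xi_m\ge\underline\rho_m>0$.
With~\eqref{eq:X}, this proves the first claim of~(a).

\emph{Fluctuation:} Write $X=X_n$, $c_m=C_{nm}$, $s=\|\bm c\|$, $\nu=\|X\|_{L^2}$, and $\Xi=\sum_mc_m\xi_m$.
Then $\Xi\ge0$ and $\E\Xi=\E X\le\nu$.
Let $\phi$ be the projection onto $[-3s,3s]$. We have
\[
\sum_mc_m\E\big[(Z_m-\xi_m)\phi(X)\big]=\E\big[(X-\Xi)\phi(X)\big]\le\nu^2+3s\nu .
\]
Given $(t_l)_{l\ne m}$, the covariance of $Z_m$ and $\phi(X)$ is nonnegative, because $\phi$ is nondecreasing.
On the event $\{|X-c_mZ_m|\le2s\}$, which is determined by these entries, it equals $c_m(1-\xi_m)^2/3$.
This event contains $\{|X|\le s\}$, so its probability is at least $1-\nu^2/s^2$.
The left side is therefore at least
\[
\frac13\sum_mc_m^2\Big(1-\frac{\nu^2}{s^2}-2\E\xi_m\Big)\ge\frac13(s^2-\nu^2-2s\nu).
\]
Hence $s^2\le4\nu^2+11s\nu$, which implies $\nu\ge s/12$.

\emph{Statement (b):} The matrix $W=I-M$ is symmetric, nonnegative, and irreducible, with positive diagonal.
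Its Perron vector $\bm u>\bm 0$ is not constant, because $M\one=\bm\beta$ is not.
The standard initialization gives $\bm x[0]=(I-H)\bm v=\alpha GL\bm v$, where $\bm v=(v_1,\dots,v_N)^\top$.
Since $\bm u$ is an eigenvector of $G$, the number $\bm u^\top\bm x[0]$ is a positive multiple of $(L\bm u)^\top\bm v$, which is almost surely nonzero.
Let $\mathcal A_\pm=\{\pm\bm u^\top\bm x[0]>0\}$.
On $\mathcal A_+$, the Perron--Frobenius theorem gives a time $k_0$, independent of $\Delta$, with $W^{k_0}\bm x[0]>\bm 0$.

Summing the quantization errors along the recursion gives $|\bm x[k]-W^k\bm x[0]|\le C\one$, and $C$ is proportional to $\Delta$.
On $\mathcal A_+$, we thus have $\bm x[k_0]\ge C\one\ge\bm x^+$ for all small $\Delta$.
Lemma~\ref{lem:ext}(c), applied from time $k_0$, then gives $\bm x[k]\to\bm x^+$.
The same holds for $\bm x^-$ on $\mathcal A_-$.
The event on which this convergence fails has probability tending to zero with $\Delta$, and $\limsup_k|x_n[k]|\le[C\one]_n$ always holds.
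By~\eqref{eq:dom}, dominated convergence, and the reverse Fatou lemma,
\[
\limsup_k\E\,x_n[k]^2=\E[(x_n^+)^2;\mathcal A_+]+\E[(x_n^-)^2;\mathcal A_-]+o(\Delta^2).
\]
Up to a translation of the argument, $x_n^\pm/\Delta$ are fixed bounded $\Z^N$-periodic functions of $\bm p^\circ/\Delta$.
By~\eqref{eq:X} and reflection, both have mean square $\E X_n^2/\Delta^2$ over a period, and this positive number does not depend on $\Delta$.
The vector $\bm p^\circ$ has a density and determines $\mathcal A_\pm$.
By the Riemann--Lebesgue lemma for periodic functions, the two expectations equal $\Pr(\mathcal A_\pm)\E X_n^2+o(\Delta^2)$.
Adding them proves~(b). \hfill$\blacksquare$

\subsection*{Proof of Corollary~\ref{cor:sep}}
In both cases $\gamma=\alpha d/\beta\to\infty$, so Assumption~\ref{ass:step} holds for large $d$.
For large $d$, we also have $s_m^{-2}=((1+\gamma)^2+\gamma^2/d)/\sigma^2\le2\gamma^2/\sigma^2$.
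Hence $s_m^2/\Delta^2\ge\frac12\ln N$ and $1-\eta_m\le2N^{-9}$.
Moreover, $\bar x=\gamma\Delta/2$ is of order $\sigma/\sqrt{\ln N}$.
Here $\bm w_\beta=\frac1N\one$, and $\eid(\Pi\bm e_n)^2+\eid(\frac1N\one)^2=\eid(\bm e_n)^2$. So~\eqref{eq:old} gives
\begin{equation}\label{eq:oldreg}
\etot=(3-2/N)\bar x+O\big(\max_n\eid(\bm e_n)\big).
\end{equation}

(a) Here $\lambda_2=N$.
Corollary~\ref{cor:spectral} gives $\eid(\bm e_n)\sim\sigma/\sqrt N$ and $\ecom(\bm e_n)=O(\bar x\gamma/N)=O(\sigma N^{-1/2}(\ln N)^{-1/4})$.
The claims follow from the two-sided bound in Theorem~\ref{thm:total} and from~\eqref{eq:oldreg}.

(b) Corollary~\ref{cor:spectral} gives $\eid(\bm e_n)=O(\sigma/d^2)=o(\bar x/d)$ and $\ecom(\bm e_n)\le(1+o(1))\bar x/d$, uniformly in $n$.
Thus $\etot^\sharp\le(1+o(1))\bar x/d$, and $\etot\sim3\bar x$ by~\eqref{eq:oldreg}.

For the stated initial estimates, $\bm x[0]\ge\bar x\one\ge\bm x^+$.
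By Lemma~\ref{lem:ext}(c), \eqref{eq:dom}, and $\E p_n^\circ=p^\star$, we get $\Etot\ge\E x_n^+$.
In the coupling used for Lemma~\ref{lem:com}, $\bm\zeta=\bom$ except with probability at most $2N^{-8}$.
Hence $\E x_n^+\ge\E X_n-4N^{-8}\bar x$.
For neighbors $l$ and $m$, we have $P_{lm}=\pi_1/d$, and~\eqref{eq:split} gives $\hat G_{ll}-\hat G_{ml}\ge1-1/d-1/\lambda_2$. Therefore
\[
\underline\rho_m=\sum_lP_{ml}P_{lm}(\hat G_{ll}-\hat G_{ml})\ge\frac{\pi_1^2}d\Big(1-\frac1d-\frac1{\lambda_2}\Big)\sim\frac1d .
\]
Proposition~\ref{prop:lower}(a) now yields $\Etot\ge(1-o(1))\bar x/d$.
Since $\Etot\le\etot^\sharp$, both are asymptotic to $\bar x/d$. \hfill$\blacksquare$

\end{document}
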